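# A Greedy Solution of the Generalized Minimum Disagreement Problem for Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some strategies for learning from noisy data need three hypotheses, each of which makes few mistakes on a sample and no two of which have many mistakes in common. Fischer and Klasner showed that, for intervals and a sample of size $m$, such hypotheses can be found or ruled out in time $O(m^4)$. We give a short proof of their theorem: try all choices of the right endpoints, and make each interval in turn as long as possible. Correctness follows from one exchange argument, without any case distinction. A small addition to the algorithm lowers the running time to $O(m^3)$.

*Key words:* Minimum Disagreement, Intervals, Greedy Algorithms, Learning

## 1 Introduction

A common way of learning from labeled data is to select a hypothesis which misclassifies as few examples as possible. This is the Minimum Disagreement strategy. When the data is scarce and noisy it can be better to select two or three fairly accurate hypotheses which tend to err on different examples, and to combine them by a random choice or a majority vote, see [2,1].

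Fischer and Klasner [4] studied the combinatorial task behind this approach, which they named the 3-hypotheses-problem. Their general method lists the hypotheses that can be told apart on the sample and searches for a triangle in a graph on them. Their main result ([4], Theorem 2) concerns intervals on the real line. For this class exhaustive search takes time $O(m^6)$ on a sample of size $m$, and they achieve $O(m^4)$. The proof distinguishes six relative positions of two intervals. For each position the number of common mistakes is rewritten, and tables of optima are computed from which a best partner of any interval can be read off. This routine for pairs is then run once for every choice of a first interval. We are not aware of another published proof.

Here we show that the six positions, the tables of optima and the routine for pairs can all be dispensed with. The reason is that enlarging a hypothesis *outside* another one creates no new common mistake. Hence, if the intervals of a solution are ordered by their left endpoints, extending one of them to the left can never bring it into conflict with a later one. The left endpoints can therefore be chosen greedily, and only the right endpoints have to be guessed.

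From [4] we keep two routine preparations: the restriction to $O(m^2)$ intervals and the use of precomputed label counts. Both are justified below. Exchange arguments are a standard tool for greedy algorithms, see, e.g., [5, Chapter 4]. Section 3 contains the complete proof of the theorem. Section 4, which is not needed for that proof, saves a further factor of $m$.

## 2 Definitions and Statement of the Problem

We use the terminology of [4]. A *sample* over a set $X$ is a sequence $S=(\langle x_k,\ell_k\rangle)_{k=1,\ldots,m}$ with $x_k\in X$ and $\ell_k\in\{0,1\}$. A point may occur several times, even with different labels. A *hypothesis* $H\subseteq X$ *errs* on the $k$-th example if $x_k\in H$ and $\ell_k=0$, or if $x_k\notin H$ and $\ell_k=1$. The *joint disagreement* $\mathrm{dis}_S(H,G)$ is the number of examples on which both $H$ and $G$ err, and the *disagreement* of $H$ is $\mathrm{dis}_S(H):=\mathrm{dis}_S(H,H)$. Writing $L_s(A):=|\{k\mid x_k\in A,\ \ell_k=s\}|$, we have

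$$\mathrm{dis}_S(H,G)=L_0(H\cap G)+L_1\bigl(X\setminus(H\cup G)\bigr). \tag{1}$$

Let $0<\lambda<\varepsilon<1$. We call $H$ *$\varepsilon$-good* if $\mathrm{dis}_S(H)\le\varepsilon m$, and we call $H$ and $G$ *$\lambda$-independent* if $\mathrm{dis}_S(H,G)\le\lambda m$.

The *3-hypotheses-problem* 3-HP($\mathcal H$) for a class $\mathcal H\subseteq 2^X$ has input $S,\varepsilon,\lambda$. The task is to output $r$ distinct, $\varepsilon$-good, pairwise $\lambda$-independent members of $\mathcal H$, for the largest $r\in\{1,2,3\}$ for which they exist, or to report that no member is $\varepsilon$-good. Arithmetic operations and comparisons are counted at unit cost.

## 3 A Greedy Solution of the 3-HP for Intervals

From now on $X=\mathbb R$, and $\mathcal I$ is the class of closed intervals $[a,b]$ with $a\le b$.

**Theorem 1** (Fischer and Klasner [4]) *For samples of size $m$, 3-HP($\mathcal I$) is solvable in time $O(m^4)$.*

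**Proof.** Sort the sample. Its points cut the line into at most $m+1$ open gaps, two of them unbounded. Let $C$ contain one point from each gap, and let $\mathcal I_C$ be the set of closed intervals with endpoints in $C$. Every member of $\mathcal I$ contains the same sample points as some member of $\mathcal I_C$. (If it contains none, take $[c,c]$.)

Call a sequence of members of $\mathcal I_C$ *feasible* if its terms are $\varepsilon$-good and pairwise $\lambda$-independent. We allow repeated terms, because they can be made distinct by moving their right endpoints slightly to the right within their gap. It thus suffices, for $r=3,2,1$, to find a feasible sequence of $r$ terms if there is one.

Feasibility can be tested in constant time. Indeed, after storing $L_0((-\infty,c])$ and $L_1((-\infty,c])$ for all $c\in C$, we obtain the label counts of any member of $\mathcal I_C$ by subtraction. This lets us evaluate (1) for $I,J\in\mathcal I_C$, since $I\cap J$ is empty or in $\mathcal I_C$, and $L_1(I\cup J)=L_1(I)+L_1(J)-L_1(I\cap J)$.

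The algorithm is as follows.

> For every $(b_1,\ldots,b_r)\in C^r$ do
>
> 1. For $i=1,\ldots,r$ in turn, let $I_i$ be the longest member of $\mathcal I_C$ with right endpoint $b_i$ such that $(I_1,\ldots,I_i)$ is feasible. If there is none, go to the next tuple.
> 2. Output $(I_1,\ldots,I_r)$ and stop.

Each $I_i$ is found by trying at most $m+1$ left endpoints. So the total time is $O(m^{r+1})$, which is $O(m^4)$. Any output is feasible by construction. It remains to show that some tuple succeeds whenever a feasible sequence of $r$ terms exists.

Among the finitely many such sequences choose one of maximum total length, say $J_i=[a_i,b_i]$ for $i=1,\ldots,r$, numbered so that $a_1\le\cdots\le a_r$. We claim that on the tuple $(b_1,\ldots,b_r)$ Step 1 selects $I_i=J_i$ for every $i$.

Suppose that it has selected $J_1,\ldots,J_{i-1}$. Then $J_i$ is a possible next term, so it selects $I_i=[a,b_i]$ for some $a\le a_i$. By this choice $I_i$ is $\varepsilon$-good and $\lambda$-independent of each of $J_1,\ldots,J_{i-1}$. For $j>i$ the added piece $[a,a_i)$ lies to the left of $J_j$. Hence $I_i\cap J_j=J_i\cap J_j$ and $I_i\cup J_j\supseteq J_i\cup J_j$, and (1) gives

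$$\mathrm{dis}_S(I_i,J_j)\le\mathrm{dis}_S(J_i,J_j)\le\lambda m .$$

So $(J_1,\ldots,J_r)$ stays feasible when $J_i$ is replaced by $I_i$. As its total length was maximum, $a=a_i$. The claim follows by induction on $i$. *Q.E.D.*

**Remark.** For every fixed $r$ the same proof finds $r$ intervals in time $O(m^{r+1})$. It also covers two variants of the problem.

To admit only intervals containing a sample point, as the algorithm in [4] does, remove the intervals $[c,c]$ from $\mathcal I_C$.

To require that the intervals be *essentially different*, i.e., that no two contain the same sample points, add this condition to the definition of feasibility. It can be tested in constant time, since two members of $\mathcal I_C$ violate it exactly if they are equal or both have length 0. The exchange preserves it: $I_i$ is essentially different from the earlier terms by its choice, and if $a<a_i$ then $[a,a_i)$ contains a sample point which lies in no later term.

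## 4 A Faster Solution of the 3-HP for Intervals

The greedy algorithm examines up to $O(m^2)$ third intervals for each choice of the first two. We now show that $O(m)$ candidates are enough. As in [4], we fix the first interval and pass to the family of its possible partners.

**Theorem 2** *For samples of size $m$, 3-HP($\mathcal I$) is solvable in time $O(m^3)$.*

**Proof.** For $r\le2$ the algorithm of Section 3 already meets this bound, so let $r=3$. For every $b_1\in C$ compute $I_1$ as before, and let

$$\mathcal F:=\{K\in\mathcal I_C\mid (I_1,K)\text{ is feasible}\}.$$

Skip $b_1$ if $I_1$ does not exist or $\mathcal F$ is empty. Otherwise, in one pass through $\mathcal F$, make a list consisting of

- for each $a\in C$, the longest member of $\mathcal F$ with left endpoint $a$, if there is one, and
- one member $K^*$ of $\mathcal F$ for which $L_0(K^*)$ is minimum.

The list has at most $m+2$ entries. Now, for every $b_2\in C$, compute $I_2$ as before. If it exists, test $(I_1,I_2,K)$ for every $K$ on the list, and stop when a feasible triple is found. All this takes time $O(m^2)$ for each $b_1$, hence $O(m^3)$ in total.

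Suppose that a feasible triple exists, and choose $J_i=[a_i,b_i]$, $i=1,2,3$, as in the proof of Theorem 1. For these $b_1,b_2$ that proof gives $I_1=J_1$ and $I_2=J_2$, and so $J_3\in\mathcal F$. It suffices to find a $K$ on the list with $\mathrm{dis}_S(J_2,K)\le\mathrm{dis}_S(J_2,J_3)$.

If $b_3\ge b_2$, let $K$ be the longest member of $\mathcal F$ with left endpoint $a_3$. Then $K\supseteq J_3$, and $K\setminus J_3$ lies to the right of $J_2$. The inequality follows from (1) as before.

If $b_3<b_2$, then $J_3\subseteq J_2$, and (1) yields

$$\mathrm{dis}_S(J_2,K^*)\le L_0(K^*)+L_1(\mathbb R\setminus J_2)\le L_0(J_3)+L_1(\mathbb R\setminus J_2)=\mathrm{dis}_S(J_2,J_3).$$

So $K=K^*$ will do. *Q.E.D.*

**Remark.** If essentially different intervals are required, choose $K^*$ so that $(L_0(K^*),L_1(K^*))$ is lexicographically least. In the first case, $K$ equals $J_3$ or contains a sample point outside $J_2$. In the second case, the pair of label counts of $J_3$, and hence that of $K^*$, is lexicographically smaller than that of $J_2$. Either way $K$ is essentially different from $J_2$.

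## 5 Discussion

It is tempting to simplify the algorithm further and to keep, for each right endpoint, just the longest $\varepsilon$-good interval, regardless of earlier choices. This fails already on three points. Let the points $1,2,3$ have labels $1,0,1$, let $\varepsilon=1/3$ and $\lambda=1/6$, and take $C=\{0.5,\,1.5,\,2.5,\,3.5\}$. The $\varepsilon$-good members of $\mathcal I_C$ are $[0.5,1.5]$, $[0.5,3.5]$ and $[2.5,3.5]$. They err exactly at the points $3$, $2$ and $1$, respectively, and form the only feasible triple up to order. The shortcut would discard the last interval. The greedy algorithm finds it on the tuple $(1.5,\,3.5,\,3.5)$, because $[0.5,3.5]$ has been selected in the second step and is not $\lambda$-independent of itself.

Our aim has been simplicity, and the exponent 3 can be lowered with heavier tools. In each of the six positions considered in [4], $\mathrm{dis}_S(I,J)$ is the sum of a term depending on $I$ and a term depending on $J$. If $J$ is represented by its two endpoints and its six terms, then $\lambda$-independence from $I$ means membership in a union of six axis-parallel boxes. Chan [3, Theorem 4.6] finds triangles in $n$-vertex graphs of this kind in time $O(n^{1.408})$, using range trees and fast matrix multiplication. With $n=O(m^2)$ this gives $O(m^{2.82})$. The algorithms above need only sorting, counting and a few nested loops.
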